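# Bounding the Horizon of the Constrained LQR Problem by the Minimum Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work compares two horizons attached to the infinite-horizon constrained linear quadratic regulation problem: the shortest horizon $T_{\min}$ for which the usual finite-horizon approximation is feasible, and the shortest horizon $T^\star$ for which it is exact. For every fixed plant with bounded state and input constraints we prove that $T^\star\le T_{\min}+O(\log T_{\min})$. The regulator is thus asymptotically time-optimal, whatever its weights. If the inputs are bounded and the state constraints are absent or two-sided, then $T^\star=O(T_{\min}+\log\|x\|)$, where $x$ is the initial state. One-sided state constraints make the worst case polynomial for plants without stable modes, and exponential in general. Examples show that each of the four regimes occurs. The upper bounds follow from decay estimates for the optimal dual sequence and need no constraint qualification.

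## I. Introduction

When constraints are added to the linear quadratic regulator of [1], the optimal trajectory follows the unconstrained feedback as soon as it enters the maximal positively invariant set of that feedback. The *constrained LQR (CLQR)* problem is therefore equivalent to a finite-horizon model predictive control (MPC) problem, provided that the horizon is at least this entrance time $T^\star$. An obvious lower bound for $T^\star$ is the minimum time $T_{\min}$ in which any admissible trajectory reaches the set, which can be found by linear programming.

Stathopoulos, Korda and Jones [2] plot the ratio $T_{\min}/T^\star$ when testing their dual proximal method on a system with two states. They find that $T_{\min}$ falls short of $T^\star$ by as much as 45%, at a noticeable price in cost. We ask how large this discrepancy can become for a fixed plant, as the initial state ranges over the whole feasible set.

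Several works deal with the size of $T^\star$. Its finiteness goes back to [3], [4], [5], and it can be unbounded even on a bounded feasible set [6]. The authors of [4] bound it by dividing an upper bound on the cost by the least stage cost outside the terminal set. Bounds linear in the cost also appear in the later MPC literature; see [7] and the survey [8]. Computational refinements are proposed in [9] and, using reachable and null-controllable sets, in [10]. The exact horizon of a compact set of states is obtained in [11] by parametric programming, whereas [5], [2] and [12] find a sufficient horizon online.

Under bounded constraints, a bound linear in the cost gives $T^\star=O(T_{\min})$ with a plant-dependent factor. For a chain of $d$ integrators with a bounded input it gives only $O(T_{\min}^{2d+1})$. Comparisons with the minimum time are known in continuous time for special cases, such as Fuller's problem [13], and for feedback laws designed to be fast [14]. We know of no sharp comparison for the CLQR.

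Our results, all for bounded inputs, are summarized below. Here $\tau=T_{\min}+\log(2+\|x\|)$, and $d$ is the size of the largest Jordan block on the unit circle.

| Setting | Upper bound on $T^\star$ | Attained in examples |
|---|---|---|
| Bounded feasible set | $T_{\min}+O(\log T_{\min})$ | $T_{\min}+(\frac12-o(1))\log_2T_{\min}$ |
| No or two-sided state constraints | $O(\tau)$ | any multiple of $\tau$ |
| No stable modes, $d\ge1$ | $O(T_{\min}^{(2d+1)/3})$ | $T_{\min}^{\lfloor(2d+1)/3\rfloor}$ |
| General | $e^{O(\tau)}$ | $e^{c\tau}$ |

Our approach uses the finitely supported dual sequence on which the algorithm of [2] operates. A time-optimal trajectory bounds the total mass of the multipliers that remain shortly after $T_{\min}$. Trajectories that ignore the constraints then show that this mass decays quickly. Bounding a tail sum by its leading terms is familiar from turnpike theory [15]. Here the device is applied to the multipliers, and this makes it uniform up to the boundary of the feasible set.

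Section II states the problem and its dual. Section III derives the decay estimates, and Section IV proves the upper bounds. Section V gives explicit constants for bounded constraints. Section VI presents the examples. Appendices A and B contain two technical proofs.

## II. Problem statement and dualization

We consider the problem

$$
\begin{array}{ll}
\text{minimize} & \sum_{i=0}^\infty \ell(x_i,u_i),\qquad \ell(x,u)=\tfrac12(x^\top Qx+u^\top Ru)\\
\text{subject to} & x_{i+1}=Ax_i+Bu_i,\quad x_0=x\in\mathbb R^n,\\
& x_i\in\mathcal X,\quad u_i\in\mathcal U,\quad i\ge0 .
\end{array}\tag{1}
$$

The following assumption holds throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succeq0$, $(A,\sqrt Q)$ is detectable and $R\succ0$. The sets $\mathcal X$ and $\mathcal U$ are polyhedra containing the origin in their interiors, and $\mathcal U$ is bounded.

After scaling rows, the constraints read $g(x_i,u_i):=(C_xx_i,\,C_uu_i)\le\mathbf 1$. The state constraints are called *two-sided* if $C_x\mathcal X$ is bounded. This covers $\mathcal X=\mathbb R^n$, as well as upper and lower bounds on any collection of outputs.

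A *trajectory* is a solution of the dynamics. It is *admissible* if it also satisfies the constraints. The constants hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on $(A,B,Q,R,\mathcal X,\mathcal U)$, but never on the initial state or on time.

Let $P$ and $K$ be the stabilizing Riccati solution and the LQ gain. Put $A_K=A+BK$, and fix $\rho\in(0,1)$ with $\|A_K^i\|\lesssim\rho^i$. The set

$$\mathcal O=\{x\mid g(A_K^ix,KA_K^ix)\le\mathbf 1\text{ for all }i\ge0\}$$

is a neighborhood of the origin. Choose $L$ such that $A+L\sqrt Q$ is stable. Writing the dynamics as $x^+=(A+L\sqrt Q)x-L\sqrt Qx+Bu$ shows that every trajectory satisfies

$$\sum_{i\ge t}\|x_i\|^2\lesssim\|x_t\|^2+\sum_{i\ge t}\ell(x_i,u_i).\tag{2}$$

The *feasible set* $\mathcal F$ consists of the initial states for which (1) has a finite value. For $x\in\mathcal F$ the optimal trajectory exists and is unique. We denote it by $(x_i,u_i)$ and put $V_t=\sum_{i\ge t}\ell(x_i,u_i)$. The quantities to be compared are

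$$
\begin{aligned}
T^\star&=\min\{t\mid x_t\in\mathcal O\},\\
T_{\min}&=\min\{t\mid \xi_t\in\mathcal O\text{ for some admissible trajectory }(\xi,v)\text{ from }x\},\\
\tau&=T_{\min}+\log(2+\|x\|).
\end{aligned}
$$

The MPC problem with horizon $N$, terminal cost $\frac12x_N^\top Px_N$ and terminal set $\mathcal O$ is feasible exactly when $N\ge T_{\min}$. It solves (1) exactly when $N\ge T^\star$.

**Remark 1 (Role of $\tau$).** Suppose that $A$ is invertible and $\mathcal O$ is bounded. Running the dynamics backwards from $\mathcal O$ gives $\log(2+\|x\|)\lesssim1+T_{\min}$, so $\tau$ is comparable to $1+T_{\min}$.

Duality will be used only through the next lemma. We take the multipliers to be nonnegative.

**Lemma 1.** For every $x\in\mathcal F$ there are vectors $\lambda_i\ge0$, only finitely many of them nonzero, with the following property. For every $t\ge0$ and every square-summable trajectory $(\xi_i,v_i)_{i\ge t}$ with $\xi_t=x_t$, admissible or not,

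$$V_t+\sum_{i\ge t}\lambda_i^\top\big(\mathbf 1-g(\xi_i,v_i)\big)\le\sum_{i\ge t}\ell(\xi_i,v_i).\tag{3}$$

*Proof.* By (2), $x_N\in\operatorname{int}\mathcal O$ for some $N$. Consider the quadratic program with cost $\sum_{i<N}\ell+\frac12x_N^\top Px_N$ and with constraints for $i<N$ only. Every feasible point near $(u_0,\dots,u_{N-1})$ ends in $\mathcal O$, so it extends to an admissible trajectory of the same cost. Hence $(u_0,\dots,u_{N-1})$ is a local, and therefore global, minimizer.

The constraints are affine, so KKT multipliers $\lambda_0,\dots,\lambda_{N-1}$ exist. Put $\lambda_i=0$ for $i\ge N$. The terminal cost is the least cost of an unconstrained tail. Consequently the optimal trajectory minimizes $\sum_i[\ell+\lambda_i^\top(g-\mathbf 1)]$ over all square-summable trajectories from $x$. Compare it with the trajectory that switches to $(\xi,v)$ at time $t$, and use complementary slackness. ∎

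## III. Decay of the dual sequence

Define

$$\Lambda_t=\sum_{i\ge t}\|\lambda_i\|_1,\qquad \mu_t=\sum_{i\ge t}\rho^{i-t}\|\lambda_i\|_1,\qquad \psi_t=\|x_t\|^2+\mu_t,\qquad \Psi_t=\sum_{i\ge t}\psi_i .$$

Since $\sum_{i\ge t}\mu_i\le\Lambda_t/(1-\rho)$, inequality (2) gives

$$\Psi_t\lesssim\|x_t\|^2+V_t+\Lambda_t.\tag{4}$$

We first show that $\Psi_t$ controls the time that remains until $T^\star$.

**Lemma 2.** For every $t$ we have $T^\star\le t+O(1+\Psi_t^{1/3})$. If $\mathcal F$ is bounded, then $T^\star\le t+O(\log(2+\Psi_t))$.

*Proof.* Insert the unconstrained LQ trajectory from $x_t$ into (3). It satisfies $\|g(\xi_i,v_i)\|_\infty\lesssim\rho^{i-t}\|x_t\|$, so $V_t+\Lambda_t\lesssim\|x_t\|^2+\|x_t\|\mu_t$. By (4),

$$\Psi_t\lesssim\|x_t\|^2+\|x_t\|\mu_t.\tag{5}$$

If $\mathcal F$ is bounded, this says that $\Psi_t\lesssim\psi_t=\Psi_t-\Psi_{t+1}$. Thus $\Psi_t$ decays geometrically.

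In general, (5) gives $\Psi_t\lesssim\psi_t+\psi_t^{3/2}$. For some $c\in(0,1)$ we therefore have

$$\Psi_{t+1}\le\Psi_t-c\min\{\Psi_t,\Psi_t^{2/3}\}.$$

While $\Psi_t\ge1$, concavity of the cube root yields $\Psi_{t+1}^{1/3}\le\Psi_t^{1/3}-c/3$. Afterwards the decay is geometric.

Finally, $\|x_t\|^2\le\Psi_t$, so $x_t\in\operatorname{int}\mathcal O$ once $\Psi_t$ is below a fixed positive constant. ∎

Near the boundary of $\mathcal F$ the initial value $\Psi_0$ can be exponentially large in $T_{\min}$. The next lemma shows that $\Psi_t$ is of polynomial size shortly after $T_{\min}$.

Let $\Pi_s,\Pi_c,\Pi_u$ be the spectral projections of $A$ for the eigenvalues inside, on and outside the unit circle. Let $d$ be the size of the largest Jordan block on the circle, with $d=0$ if there is none.

**Lemma 3.** The map $\Pi_u$ is bounded on $\mathcal F$, the map $\Pi_c$ is bounded on $\mathcal O$, and $\|\Pi_cx\|\lesssim(1+T_{\min})^d$. Moreover, there is a time $N\le T_{\min}+O(\log(2+\|x\|))$ at which

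$$\Psi_N\lesssim\|x\|^2+(1+T_{\min})^{2d+1}.$$

If $\mathcal F$ is bounded, then $\Psi_N\lesssim1+T_{\min}$.

*Proof.* Let $A_u$ be the restriction of $A$ to the range of $\Pi_u$. Since $x_i\to0$, we have $\Pi_ux=-\sum_{i\ge0}A_u^{-i-1}\Pi_uBu_i$. This is bounded because $\mathcal U$ is.

The linear map $y\mapsto(KA_K^iy)_{i<n}$ is bounded on $\mathcal O$. On its kernel we have $A^iy=A_K^iy\to0$, and hence $\Pi_cy=0$. So $\Pi_c$ factors through this map and is bounded on $\mathcal O$.

Put $T=T_{\min}$. Let $(\xi,v)$ be an admissible trajectory from $x$ that is in $\mathcal O$ at time $T$ and then follows the LQ law. Let $J$ be its cost. Propagate the stable part forwards from time $0$ and the marginal part backwards from time $T$. For $i\le T$ and some fixed $\rho_1<1$, this gives

$$\|\Pi_s\xi_i\|\lesssim1+\rho_1^i\|x\|,\qquad\|\Pi_c\xi_i\|\lesssim(1+T-i)^d,\qquad\|\Pi_u\xi_i\|\lesssim1.$$

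Therefore $\|\xi_T\|\lesssim1+\|x\|$ and $J\lesssim\|x\|^2+(1+T)^{2d+1}$. If $\mathcal F$ is bounded, then $J\lesssim1+T$.

For some $N=T+O(\log(2+\|x\|))$ we have $g(\xi_i,v_i)\le\frac12\mathbf 1$ for all $i\ge N$. All terms of the sum on the left of (3) are nonnegative, so (3) with $t=0$ gives

$$V_0+\tfrac12\Lambda_N\le J.\tag{6}$$

By (2) and (4), $\Psi_N\lesssim\|x\|^2+J$. ∎

For two-sided constraints, (5) can be refined. The function $r_j$ below measures the time needed to bring the $j$th unconstrained marginal mode to rest.

**Lemma 4.** Let the state constraints be two-sided. There are integers $k\ge0$ and $d_1,\dots,d_k\ge1$, and functions $r_1,\dots,r_k\colon\mathbb R^n\to[0,\infty)$, all depending only on the plant, such that:

(a) each $r_j$ is bounded on $\mathcal O$, and $r_j(\xi_t)\lesssim r_j(\xi_s)+|t-s|$ along every admissible trajectory of finite cost;

(b) $r_j(x_t)^{2d_j+1}\lesssim\sum_{t\le i\le t+r_j(x_t)}\|x_i\|^2$;

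(c) $\Psi_t\lesssim1+\psi_t+\sum_{j=1}^kr_j(x_t)^{2d_j+1}$.

The proof is given in Appendix A.

## IV. Horizon bounds

**Theorem 1 (Main Theorem).** Under Assumption 1, the following bounds hold uniformly over $x\in\mathcal F$.

(i) If $\mathcal F$ is bounded, in particular if $\mathcal X$ is bounded, then
$$T_{\min}\le T^\star\le T_{\min}+O(\log(2+T_{\min})).$$

(ii) If the state constraints are two-sided, in particular if there are none, then $T^\star\lesssim\tau$.

(iii) If $A$ has no eigenvalue inside the unit circle, then
$$T^\star-T_{\min}\lesssim(1+T_{\min})^{(2d+1)/3}.$$

(iv) In all cases,
$$T^\star-T_{\min}\lesssim(1+T_{\min})^{(2d+1)/3}+\|x\|^{2/3},$$
and hence $T^\star\le e^{O(\tau)}$.

*Proof.* Let $N$ be the time provided by Lemma 3.

(i) Here $N\le T_{\min}+O(1)$ and $\Psi_N\lesssim1+T_{\min}$. Apply the second statement of Lemma 2 at $t=N$.

(ii) Let $C_1\ge1$ be a constant for Lemma 4(c). Starting at time $N\lesssim\tau$, we divide time into stages until $\Psi_t<2C_1$. At the start $t$ of a stage, one of the numbers

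$$\psi_t,\quad r_1(x_t)^{2d_1+1},\quad\dots,\quad r_k(x_t)^{2d_k+1}$$

is at least $\Psi_t/(2C_1(k+1))$. Choose one such number.

- If it is $\psi_t$, the stage has *type* $0$ and length one.
- If it is $r_j(x_t)^{2d_j+1}$, the stage has *type* $j$ and length $\lfloor r_j(x_t)\rfloor+1$.

Every stage multiplies $\Psi$ by at most a fixed $\theta<1$. This is immediate for type $0$, and it follows from Lemma 4(b) for the other types.

Let $L_j$ be the total length of the stages of type $j$. Then $L_0\lesssim\log(2+\Psi_N)\lesssim\tau$.

For $j\ge1$, Lemma 4(b) also shows that a stage of type $j$ starting at $t$ has length $O(\Psi_t^{1/(2d_j+1)})$. These bounds decrease geometrically from one such stage to the next. If the first stage of type $j$ starts at time $s_j$, it follows that

$$L_j\lesssim\Psi_{s_j}^{1/(2d_j+1)}\lesssim r_j(x_{s_j})\lesssim r_j(x)+s_j\lesssim\tau+s_j.$$

The last two steps use Lemma 4(a), first along the optimal trajectory and then along a time-optimal one.

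Renumber the types $j\ge1$ in order of first occurrence. Then $s_j\le N+L_0+\dots+L_{j-1}$, and induction over the at most $k$ types gives $L_j\lesssim\tau$. Thus $\Psi_t<2C_1$ at some time $t\lesssim\tau$, and Lemma 2 completes the argument.

(iii), (iv) The first statement of Lemma 2 at $t=N$ gives (iv). If $\Pi_s=0$, then $\|x\|\lesssim(1+T_{\min})^d$ by Lemma 3, and (iii) follows. ∎

**Remark 2 (Inactive terminal constraint).** The proof places $x_t$ in the interior of $\mathcal O$ at the stated times. The bounds therefore also hold if $T^\star$ is defined, as in [2], by inactivity of the terminal constraint.

**Remark 3 (Dependence on the weights).** Let $\mathcal F$ be bounded and take two choices of $(Q,R)$. Each of the two LQ laws steers its own invariant set into the other one in a bounded number of steps, so the two values of $T_{\min}$ differ by $O(1)$. By (i), retuning the weights changes $T^\star$ by only $O(\log(2+T^\star))$.

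## V. Computational aspects

When $\mathcal X$ is bounded, the constants in Theorem 1(i) can be computed offline. Put $\bar R=R+B^\top PB$. Choose $\kappa\ge1$, an integer $h\ge1$ and $\varepsilon>0$ such that

$$\mathcal X\subset\kappa\mathcal O,\qquad A_K^h\mathcal X\subset\tfrac12\mathcal O,\qquad \Big\{\sum_{i<h}A_K^{h-1-i}Be_i\ \Big|\ \tfrac12\sum_{i<h}e_i^\top\bar Re_i\le\varepsilon\Big\}\subset\tfrac12\mathcal O.$$

**Lemma 5.** Suppose that an admissible trajectory from $x$ is in $\mathcal O$ at time $T$, follows the LQ law afterwards, and has cost at most $V_0+D$. Then

$$T^\star\le T+h\Big(2+\big\lceil2\kappa\ln(1+2\kappa D/\varepsilon)\big\rceil\Big).\tag{7}$$

*Proof.* An LQ trajectory that starts in $\mathcal X$ satisfies $g\le\kappa\mathbf 1$ at all times, and $g\le\frac12\mathbf 1$ from step $h$ on. As in (6), we obtain $\Lambda_{T+h}\le2D$.

Put $e_i=u_i-Kx_i$. Completion of squares gives

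$$\mathcal E_t:=V_t-\tfrac12x_t^\top Px_t=\tfrac12\sum_{i\ge t}e_i^\top\bar Re_i\ge0.$$

Inserting the LQ trajectory from $x_t$ into (3) yields

$$\mathcal E_t+\tfrac12\Lambda_{t+h}\le(\kappa-1)(\Lambda_t-\Lambda_{t+h}).$$

Hence $\Lambda_{t+h}\le e^{-1/(2\kappa)}\Lambda_t$ and $\mathcal E_t\le\kappa\Lambda_t$. Let $j$ be the ceiling in (7) and take $t=T+h+jh$. Then $\mathcal E_t\le\varepsilon$, so $x_{t+h}\in\frac12\mathcal O+\frac12\mathcal O=\mathcal O$. ∎

### A. A horizon for a set of initial states

Consider a polytope whose vertices lie in $\mathcal F$. Compute a time-optimal trajectory from each vertex by linear programming. Let $T$ be the largest of their times, and let $J\lesssim1+T$ be the largest of their costs.

Taking convex combinations, as in [10], shows that (7) holds with $D=J$ on the entire polytope. No horizon below $T$ is feasible at all vertices. The bound therefore exceeds the least sufficient horizon, which [11] computes by partitioning the state space, by only $O(\log(2+T))$.

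### B. The price of a short horizon

Read in the other direction, (7) says that a feasible MPC horizon $T$ with $T^\star-T\ge4h$ incurs an open-loop cost loss of at least $c\,e^{c(T^\star-T)}$, for a fixed $c>0$. A large gap between the two horizons always comes with a large loss, in agreement with the observation in [2].

## VI. Examples

The following theorem shows that all four regimes of Theorem 1 occur.

**Theorem 2.** There exist problems satisfying Assumption 1, each with a sequence of feasible initial states along which $\tau\to\infty$, as follows.

(i) A problem with three states and bounded $\mathcal X$, for which $T^\star-T_{\min}\ge(\frac12-o(1))\log_2T_{\min}$.

(ii) For every $d\ge1$ and $q>0$, a problem with all eigenvalues equal to one and largest Jordan block of size $d$, for which $T^\star\ge q\,\tau^{\lfloor(2d+1)/3\rfloor}$. For $d=1$ it has two states and no state constraints.

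(iii) A problem with 28 states and invertible $A$, for which $T^\star\ge e^{c\tau}$ with a fixed $c>0$.

The three parts are proved in the subsections below. The optimal trajectory follows the LQ law after $T^\star$. Hence, for fixed $c>0$,

$$\|x_i\|\ge c\quad\Longrightarrow\quad T^\star\ge i-O\big(\log(2+\|x_{T^\star}\|)\big).\tag{8}$$

We write $\Delta$ for the forward difference. We fix a smooth nonincreasing function $\chi$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. We shall use that the $m$th difference of a sampled function is an average of its $m$th derivative.

### A. A logarithmic gap

Take $A=\operatorname{diag}(4,2,1)$, $B=R=I$ and $Q=I+ff^\top$ with $f=(6,0,-3)^\top$. Write the state as $x=(1-s,\,1-r,\,1-y)$ and impose

$$\|x\|_\infty\le1,\qquad r\le2y,\qquad|u^1|\le3,\qquad|u^2|,|u^3|\le1,\qquad u^1+u^3\ge-3.$$

The dynamics are $s^+=4s-(3+u^1)$, $r^+=2r-(1+u^2)$ and $y^+=y-u^3$. Admissible trajectories therefore satisfy $0\le3+u^1\le4s$ and $0\le1+u^2\le2r$, as well as

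$$s^+\le4s,\qquad r^+\le2r,\qquad y^+\le y+4s.\tag{9}$$

Start from $s_0=4^{-N}$ and $r_0=y_0=1$. The input $(-3,0,0)$ reaches the origin in $N$ steps, so $T_{\min}\le N$.

Let $\bar\ell$ be the stage cost at $\bar x=(1,1,1)$ and $\bar u=(-3,-1,0)$. Since $Q\bar x=(19,1,-8)$, convexity gives

$$\ell\ge\bar\ell-19s-r+8y-3(3+u^1)-(1+u^2)\ge\bar\ell-31s+2y.\tag{10}$$

For comparison, use $u^1=-3$ for $N$ steps and $u^1=0$ afterwards. Hold $r_t=y_t=2^{-\lceil\log_2N\rceil}$ for $1\le t\le N$, and then double both at every step until they equal one. This trajectory is admissible, and its cost is at most $N\bar\ell+O(\log N)$.

By (9) and (10), the optimal trajectory must then satisfy $\sum_{t<N}y_t\lesssim\log N$. So $y_{t_0}\lesssim N^{-1}\log N$ for some $t_0\le N/2$. By (9), the same estimate holds at $t_1=N-\lceil\log_4N\rceil$, and consequently

$$r_{t_1+j}\lesssim2^jN^{-1}\log N .$$

Thus $r_i\le\frac12$, and hence $\|x_i\|\ge\frac12$, at some $i=N+\frac12\log_2N-O(\log\log N)$. Now (8) proves Theorem 2(i). The fact that $T_{\min}\to\infty$ follows from Theorem 1(i). ∎

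### B. Linear and polynomial gaps

Let $m=\lfloor(2d+1)/3\rfloor$. Consider two chains of integrators, $\Delta^da=v$ and $\Delta^mb=w$, with input $u=(v,w)$ and state

$$x=(a,\dots,\Delta^{d-1}a,\ b,\dots,\Delta^{m-1}b).$$

Put $\Gamma=64^d\|\chi^{(d)}\|_\infty$. For $\beta\in(0,1]$, impose

$$|v|,|w|\le\Gamma,\qquad v+w\ge-1,\qquad\Delta b\ge-\beta.$$

For $m=1$ the last inequality is an input constraint. The stage cost is $\frac12(La^2+\|x\|^2+\|u\|^2)$, where $L$ is chosen below. In this system $a$ can be reduced quickly only by raising $b$, which then descends slowly.

Start from $a_0=N^d$, with all other states zero. The trajectory $b=0$, $a_t=N^d\chi(t/(c_dN))$ is admissible for a suitable $c_d$ depending only on $d$. Hence $\tau\le3c_dN$ for large $N$.

Suppose that an admissible trajectory keeps $b_t\le N^m/4$ at all times. Let $(\Sigma f)_t=\sum_{i<t}f_i$. Then $b=\Sigma^mw$, and for $t\le N/4$,

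$$a_t=N^d+(\Sigma^dv)_t\ge N^d-(\Sigma^d1)_t-(\Sigma^{d-m}b)_t\ge N^d/2.$$

The cost of such a trajectory is at least $LN^{2d+1}/32$.

We now construct a cheaper one. Let $a_t=N^d\chi(64t/N)$, so that $|v|\le\Gamma$ and $v_t=0$ for $t\ge N/32$. Let $\tilde w_t=\Gamma$ for $t<N$ and $\tilde w_t=0$ otherwise, and put $p=\Sigma^{m-1}\tilde w\ge0$. For a large fixed integer $\Theta$, set

$$\Delta b_t=p_t\,\chi\big(t/(\Theta N)\big).$$

Then $w=\tilde w$ up to time $\Theta N-m$. After that time $\Delta^{m-1}p=0$, and $|\Delta^jp_t|\le\Gamma Nt^{m-2-j}$ for $0\le j\le m-2$. The Leibniz rule then gives $w=O(1/\Theta)$.

At time $2\Theta N$ the second chain is at rest at a height $H$ of order $N^m$. Return it to zero along $b_t=H\chi((t-2\Theta N)/(\Theta H))$. If $\Theta$ is large enough, all constraints hold. The cost is at most

$$\tfrac L2\big(\tfrac N{32}+1\big)N^{2d}+O(N^{2d+1}+H^3),$$

where the hidden constant does not depend on $L$. Since $3m\le2d+1$, we can fix $L$ so that this is below $LN^{2d+1}/32$ for all large $N$.

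The optimal trajectory therefore reaches $b_t>N^m/4$, and $b$ decreases by at most $\beta$ per step. The set $\mathcal O$ is bounded by Lemma 3, so (8) gives $T^\star\ge N^m/(4\beta)-O(1)$. Choosing $\beta$ small proves Theorem 2(ii). ∎

### C. An exponential gap

The last example uses a system that takes a long time to leave the boundary of its feasible set. It is constructed in Appendix B.

**Lemma 6.** There is a system of twelve double integrators, with state $\eta\in\mathbb R^{24}$ and constraints as in Assumption 1, that has the following properties for some initial state $\eta_0$, linear functional $\phi$, number $\bar\phi$ and constants $\gamma\in(0,1]$, $\gamma',C>0$.

(a) For every large integer $H$, some admissible trajectory from $\eta_0$ satisfies $\phi(\eta_2)\ge\bar\phi-CH^{-\gamma}$, $\|\eta_t\|\le C(1+t)^2$ for all $t$, and $\eta_t=0$ for $t\ge H$.

(b) For small $\varepsilon>0$, every admissible trajectory from $\eta_0$ with $\phi(\eta_2)\ge\bar\phi-\varepsilon$ satisfies $\|\eta_t\|\ge\frac14$ at some time $t\gtrsim\varepsilon^{-\gamma'}$.

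To this system we append three components:

- a double integrator with state $(r_t,r_{t+1})$ and input bound $|\Delta^2r|\le2\Gamma$, where $\Gamma$ is a large constant;
- an integrator $e$ with input bound $|\Delta e|\le1$;
- an uncontrolled stable mode $z^+=z/2$.

The additional state constraints are

$$e\le1,\qquad e-\phi(\eta)-r\le1.$$

The stage cost is $\frac12(\|x\|^2+\|u\|^2+(e-z)^2)$. We start from $\eta_0$ and

$$r_0=4\Gamma-\bar\phi,\qquad r_1=\Gamma-\bar\phi,\qquad e_0=1,\qquad z_0=M,$$

and let $M\to\infty$. Every admissible trajectory has $r_2\le-\bar\phi$, and hence

$$\phi(\eta_2)\ge\bar\phi-(1-e_2).\tag{11}$$

Up to a term that does not depend on the input, the total cost equals

$$\sum_{t\ge0}z_t(1-e_t)+J',\tag{12}$$

where $J'$ is a sum of squares of the inputs and of the states other than $z$. Every term of (12) is nonnegative.

For comparison, take $\eta$ from Lemma 6(a), and let $r_t=\Gamma(t-2)^2-\bar\phi$ up to time $H$. Set $e_2=1-CH^{-\gamma}$, set $e_t=1$ for the other $t<H$, and set $e_t=0$ for $t\ge H$. The constraints hold if $\Gamma$ is large enough, independently of $H$. After time $H$, brake $r$ to rest and lower it monotonically to zero, which takes $O(H)$ steps.

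A fixed choice of $H$ shows that $T_{\min}\le\log_2M+O(1)$. Hence $\tau\lesssim\log M$.

For general $H$, the value of (12) on this trajectory is $O(MH^{-\gamma}+M2^{-H}+H^5)$. With $H=\lceil M^{1/6}\rceil$ this is $O(M^{1-\gamma/6})$. Since $z_2=M/4$, the optimal trajectory satisfies $1-e_2\lesssim M^{-\gamma/6}$.

By (11) and Lemma 6(b), $\|x_t\|\ge\frac14$ at some time $t\gtrsim M^{\gamma\gamma'/6}$. Bounded inputs give $\|x_{T^\star}\|\lesssim M+(T^\star)^2$. So (8) yields $T^\star\gtrsim M^{\gamma\gamma'/6}$, which proves Theorem 2(iii). ∎

## VII. Conclusion

We have determined how the optimal horizon of the CLQR problem can grow with the minimum time. Under bounded constraints, which is the setting of both examples in [2], the two differ by at most a logarithm, and their ratio tends to one as the horizons grow. Two-sided state constraints preserve a linear bound. One-sided constraints allow the regulator to save cost early in exchange for a polynomially or exponentially longer transient.

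One gap remains. The exponent $(2d+1)/3$ is shown to be sharp only for $d\equiv1\pmod 3$. For other values of $d$ our example attains its integer part.

## Appendix A. Proof of Lemma 4

We first treat a single Jordan block. Let $|\omega|=1$ and consider, on $\mathbb C^m$ (on $\mathbb R^m$ if $\omega=\pm1$), the system

$$\zeta_{t+1}=F\zeta_t+e_t,\qquad (F\zeta)^{(1)}=\omega\zeta^{(1)},\qquad(F\zeta)^{(l)}=\omega(\zeta^{(l)}+\zeta^{(l-1)})\quad(l\ge2).$$

Define $r(\zeta)=\max_l|\zeta^{(l)}|^{1/l}$.

**Lemma 7.** Put $r=r(\zeta_0)$.

(a) If $\|e_t\|\lesssim1$, then $r(\zeta_t)\lesssim r(\zeta_s)+|t-s|$ for all $s,t$.

(b) If $\|e_t\|\lesssim1$, then $\sum_{0\le t\le r}\|\zeta_t\|^2\gtrsim r^{2m+1}$.

(c) For fixed $\varepsilon>0$ and any $\zeta_0$, some input with $\|e_t\|\le\varepsilon$ achieves $\sum_t(\|\zeta_t\|^2+\|e_t\|^2)\lesssim(1+r)^{2m+1}$.

*Proof.* (a) For an integer $k\ne0$, the matrix $F^k$ is lower triangular, and its $(l,l')$ entry is $O(|k|^{l-l'})$. With $k=t-s$, variation of constants gives

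$$|\zeta_t^{(l)}|\lesssim\sum_{l'\le l}|k|^{l-l'}r(\zeta_s)^{l'}+|k|^l\lesssim(r(\zeta_s)+|k|)^l.$$

(b) We have $\|\zeta_0\|^2\ge r^{2l}$ for some $l\le m$, which settles the case of bounded $r$. For large $r$, write

$$\omega^{-t}\zeta_t^{(m)}=p(t)+O(t^m),\qquad p(t)=\sum_{l=1}^m\binom t{m-l}\zeta_0^{(l)}.$$

Consider the functions $h^{-k}\binom tk$, $k<m$, with the uniform probability measure on $\{0,\dots,h\}$. As $h\to\infty$, their Gram matrices converge to the positive definite Gram matrix of the functions $s^k/k!$ on $[0,1]$. For large $h\le r$ it follows that

$$\sum_{t=0}^h|p(t)|^2\gtrsim h\sum_lh^{2(m-l)}|\zeta_0^{(l)}|^2\ge h^{2m+1}(r/h)^2.$$

The squares of the error terms sum to $O(h^{2m+1})$. Take $h=\lfloor cr\rfloor$ with $c>0$ small and fixed, and apply the triangle inequality.

(c) Let $h=\Theta(1+r)$ with $\Theta\ge m$, and put $f(t)=p(t)\chi(t/h)$. Then

$$\zeta_t^{(l)}=\omega^t\Delta^{m-l}f(t),\qquad e_t=\omega^{t+1}(\Delta^mf(t),0,\dots,0)$$

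is a solution that starts at $\zeta_0$ and vanishes for $t\ge2h$. On $[0,2h]$ we have

$$|p^{(k)}|\lesssim\sum_{l=1}^{m-k}h^{m-l-k}r^l\lesssim h^{m-k}/\Theta,\qquad0\le k\le m.$$

By the Leibniz rule, the same bound holds for $f^{(k)}$. Thus $\|e_t\|\lesssim1/\Theta$ and $\|\zeta_t\|\lesssim h^m$. It remains to fix $\Theta$ large enough. ∎

*Proof of Lemma 4.* Let $E$ be the kernel of the linear map

$$x\mapsto(\Pi_ux,\ C_xx,\ C_xAx,\ \dots,\ C_xA^{n-1}x).$$

This map is bounded on $\mathcal F$, by Lemma 3 and the boundedness of $C_x\mathcal X$ and $\mathcal U$. Write $x=y+z$, where $z$ is the orthogonal projection of $x$ onto $E$. Then $y$ is bounded on $\mathcal F$.

The subspace $E$ is $A$-invariant, lies in $\ker C_x$, and carries no eigenvalue outside the unit circle. Along an admissible trajectory of finite cost, the projections satisfy $z^+=Az+O(1)$.

Split $E$ into its stable part and Jordan blocks on the unit circle, of sizes $d_1,\dots,d_k$. A conjugate pair of blocks is treated as one complex block. Let $r_j(x)$ be the function $r$ of Lemma 7, evaluated on the $j$th block of $z$. It is bounded on $\mathcal O$, because $\Pi_cz=\Pi_cx-\Pi_cy$ is bounded there. Statements (a) and (b) now follow from Lemma 7(a) and 7(b).

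For (c), write $x_t=y+z$. Apply Lemma 7(c) to each marginal block of $z$, and let the stable part evolve freely. This gives a sequence $\zeta_i\in E$ with $\zeta_t=z$, $\zeta_{i+1}=A\zeta_i+e_i$, $\|e_i\|\le\varepsilon$ and

$$\sum_{i\ge t}(\|\zeta_i\|^2+\|e_i\|^2)\lesssim Z:=1+\|x_t\|^2+\sum_jr_j(x_t)^{2d_j+1}.$$

Define $\eta_t=y$ and $\eta_{i+1}=A_K\eta_i-e_i$. Then $\xi=\zeta+\eta$, $v=K\eta$ is a trajectory from $x_t$, and its cost is $O(Z)$. Since $C_x\zeta_i=0$, a small fixed $\varepsilon$ ensures that

$$\|g(\xi_i,v_i)\|_\infty=\|g(\eta_i,K\eta_i)\|_\infty\le O(\rho^{i-t})+\tfrac12.$$

Inequality (3) gives $V_t+\frac12\Lambda_t\lesssim Z+\mu_t$, and (4) completes the proof. ∎

## Appendix B. Proof of Lemma 6

The construction forces a trajectory to touch its constraints at geometrically spaced times. It was suggested by the extremal splines of the Landau problem on a half-line [16], although no result from that theory is used.

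Put $\sigma=2^{1/12}$, $t_j=\sigma^j$ and $n_j=\lfloor t_j\rfloor$. Let $\nu>0$ be small. The system has outputs $y_j(t)$, with $j$ read modulo $12$, state $(y(t),y(t+1))$, and constraints

$$\Delta^2y_j\in[-2,1],\qquad(Gy)_j:=y_j-(1+\sigma)\nu\,y_{j+1}+\sigma\nu^2y_{j+2}\ge-1.$$

Let $S=\lfloor\sigma^{j_0-1/2}\rfloor$ for a large integer $j_0$. In this appendix the clock starts at $S-2$, so that $\eta_2=(y(S),y(S+1))$.

**Step 1: a reference trajectory.** Define $Y$ on $(0,\infty)$ by $Y(2t)=4Y(t)$ and

$$Y(t)=\tfrac12(t-1)^2\ \text{ on }[\tfrac78,\tfrac54],\qquad Y(t)=\tfrac1{16}-\tfrac12(t-\tfrac32)^2\ \text{ on }[\tfrac54,\tfrac74].$$

This function is $C^1$ and nonnegative, has $Y''=\pm1$, and vanishes only at powers of two. The functions $Y_j(t)=t_j^2Y(t/t_j)$ satisfy $Y_{j+12}=Y_j$. Put $I_j=[\frac78t_j,\frac54t_j]$. Since $\sigma^{-2}>\frac78$, the interior of $I_j$ contains $[t_{j-2},t_j]$.

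We perturb $Y_j$ so that the constraints are touched exactly. Let $q_j(t)=\frac12(t-n_j)(t-n_j-1)$. Define weights $\omega_k$ and quadratics $P_j$ by

$$\sum_{k\ge0}\omega_kz^k=\frac{(1-\nu)(1-\sigma\nu)}{(1-\nu z)(1-\sigma\nu z)},\qquad P_j=-\frac1{\omega_0}+\sum_{k\ge0}\omega_kq_{j+k}.$$

We have $0\le\omega_k\le(k+1)(\sigma\nu)^k$ and $\sum_k\omega_k=1$. So the series converges, $P_j''=1$, and

$$P_j-(1+\sigma)\nu P_{j+1}+\sigma\nu^2P_{j+2}=-1+\omega_0q_j.\tag{13}$$

The difference $\pi_j=P_j-\frac12(t-t_j)^2$ is affine. For $t_j\ge1$ its slope is $O(\nu t_j+1)$ and its constant term is $O(\nu t_j^2+t_j)$, with absolute constants.

Let $\chi_0$ be a smooth function that equals one on $[\frac78,\frac54]$ and is supported in $(\frac34,\frac32)$. For $t\ge S$, put

$$\bar y_j(t)=Y_j(t)+\sum_{k\equiv j\ (\mathrm{mod}\ 12)}\chi_0(t/t_k)\,\pi_k(t).$$

The summands have disjoint supports. With $\varepsilon_0=\nu+1/S$, the $i$th derivative of $\bar y_j-Y_j$ is $O(\varepsilon_0t^{2-i})$ for $i=0,1,2$. Fix $\nu$ small and $j_0$ large. The following statements then hold for $t\ge S$.

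1. On $I_k$ we have $\bar y_k=P_k$, so $\bar y_k''=1$ there. Outside the intervals $I_k$ with $k\equiv j$, we have $\bar y_j''=-1+O(\varepsilon_0)$. Hence $\bar y_j''\in[-2,1]$.
2. On $I_k\cap I_{k+1}\cap I_{k+2}$, identity (13) gives $(G\bar y)_k=-1+\omega_0q_k$. This is at least $-1$ at the integers, with equality at $n_k$ and $n_k+1$.
3. Outside these intersections with $k\equiv j$, we have $Y_j\ge ct^2$ for an absolute constant $c>0$. There $(G\bar y)_j\ge(c-O(\varepsilon_0))t^2\ge0$.

The samples of $\bar y$ are thus admissible from time $S$ on.

Define $\eta_0=(y(S-2),y(S-1))$ by affine extrapolation from $\bar y(S)$ and $\bar y(S+1)$. The time $S$ lies between two nodes, at a distance of order $S$ from each. So every $(G\bar y)_j(S)$ is positive and of order $S^2$, while the slopes are $O(S)$. The state constraints therefore hold at times $S-2$ and $S-1$.

**Step 2: proof of (a).** For $t\ge S$ let $y=\theta\bar y$, where

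$$\theta(t)=\max\{1-\alpha(t),0\}^2,\qquad\alpha(t)=(t/H)^\gamma.$$

The state constraints hold because $0\le\theta\le1$. The function $y$ is $C^1$, is $O(t^2)$, and vanishes for $t\ge H$. For $t<H$ we have

$$1-\theta\ge\alpha,\qquad|\theta'|\le2\gamma\alpha/t,\qquad|\theta''|\le4\gamma\alpha/t^2.$$

Since $\bar y=O(t^2)$ and $\bar y'=O(t)$, a small fixed $\gamma$ gives $|y_j''-\theta\bar y_j''|\le1-\theta$. Hence $y_j''\in[-2,1]$.

Finally, $\eta_2$ is within $O(H^{-\gamma})$ of $\bar\eta=(\bar y(S),\bar y(S+1))$. The two inputs that lead from $\eta_0$ to $\eta_2$ are therefore $O(H^{-\gamma})$, and they are admissible for large $H$. This proves (a) for any linear functional $\phi$, with $\bar\phi=\phi(\bar\eta)$.

**Step 3: proof of (b).** Let $y$ be admissible, and put $\delta=\bar y-y$ at the integers $t\ge S$. Interpolate $y$ and $\delta$ linearly between integers. Extend $\delta$ affinely from $[S,S+1]$ to $t<S$.

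We have $\bar y_l''=1$ on $I_l$, whereas $\Delta^2y_l\le1$. So $\delta_l$ is convex on $[t_{l-2},t_l]$ for every $l\ge j_0$. Since $(1+\sigma)t_{l-1}=\sigma t_{l-2}+t_l$, this gives

$$\sigma\delta_l(t_{l-2})-(1+\sigma)\delta_l(t_{l-1})+\delta_l(t_l)\ge0.$$

Multiply by $\nu^l$ and sum over $l\ge j_0$. The series converges absolutely because $\delta=O(t^2)$. Now group the terms by node.

- The terms at $t_{j_0-2}$ and $t_{j_0-1}$ involve only the affine extension. They form a fixed linear functional of $(\delta(S),\delta(S+1))=\bar\eta-\eta_2$, which we take as $\phi$.
- The terms at a node $t_j$ with $j\ge j_0$ sum to $\nu^j(G\delta)_j(t_j)$. By statement 2 of Step 1, this equals $-\nu^j(1+(Gy)_j(t_j))$.

We conclude that

$$\sum_{j\ge j_0}\nu^j\big(1+(Gy)_j(t_j)\big)\le\bar\phi-\phi(\eta_2)\le\varepsilon.$$

Every summand is nonnegative. Let $j$ be the largest index with $\nu^j\ge2\varepsilon$; for small $\varepsilon$ it is at least $j_0$. Then $(Gy)_j(t_j)\le-\frac12$. Since $\nu$ is small, the state at time $n_j$ has norm at least $\frac14$. Moreover, $t_j\ge(\nu/(2\varepsilon))^{\gamma'}$ with $\gamma'=\ln\sigma/\ln(1/\nu)$. ∎
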